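# On complete classes for learning recursive functions with anomalies and bounded mind changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Kinber, Papazian, Smith and Wiehagen characterized the complete classes for $EX$, $EX^a$ and $EX^*$ by recursively enumerable (r.e.) dense subclasses. For $EX_m$ they obtained a similar result, after allowing the reductions to exceed the mind change bound. We extend these theorems to every combination of an anomaly bound with an r.e. mind change counter, including all constructive ordinal bounds. We then consider reductions that respect the bound. We determine exactly when completeness can be characterized by r.e. subclasses, and we give the characterization in each such case. Without anomalies, density must be replaced by a stronger condition, and a class is complete iff it contains a recursively homeomorphic copy of every class of the type. With $a\geq1$ anomalies and a positive mind change bound, complete classes exist, but none of them belongs to $EX^{a-1}$. For these types, therefore, no r.e. subclass can account for completeness.

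## 1. Introduction

In Gold's model of learning [7], a machine reads the values of a recursive function and must converge to a program for it. The final program may be allowed $a$ errors, called anomalies. The number of mind changes may be bounded by a natural number [3] or by a constructive ordinal [6]. Freivalds, Kinber and Smith [5] introduced reductions between such learning problems. One operator translates the functions, and a second one translates successful sequences of hypotheses back. The hardest classes of a learning type are called complete.

The main result of Jain, Kinber, Papazian, Smith and Wiehagen [8, Theorems 4.1–4.4] describes the complete classes. A class in $EX$ or $EX^a$ is complete iff it has an r.e. dense subclass, and variants of this condition work for $EX^*$ and $EX_m$. Thus completeness is always witnessed by a subclass that is topologically rich and algorithmically simple. These theorems do not treat ordinal bounds, nor anomalies together with a mind change bound. Moreover, the theorem on $EX_m$ uses a relaxed reducibility, in which the second operator may make any finite number of mind changes. Such a reduction need not turn an $EX_m$-learner into an $EX_m$-learner.

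We remove these three restrictions. For the relaxed reducibility, one condition, separated density, characterizes completeness for every anomaly bound and every r.e. mind change counter (Theorem 4.1). The four theorems of [8] follow as special cases. For reductions that respect the bound, the r.e. subclass needed for completeness is as follows.

| Mind change bound | $a=0$ | $0<a<\infty$ | $a=*$ |
|---|---|---|---|
| zero | isolated (Theorem 4.3) | isolated (Theorem 4.3) | separated dense (Theorem 4.1) |
| positive integer or ordinal | strongly dense (Theorem 4.2) | no such characterization (Theorem 5.1) | separated dense (Theorem 4.1) |
| none | dense [8] | dense [8] | separated dense [8] |

In particular, the condition of [8] does not suffice for $EX_m$-completeness when $m\geq1$, and Corollary 4.1 gives the exact condition. Theorem 4.2 also strengthens the result for $EX$ itself, since it makes the first operator recursively invertible. In the central case of the table, every complete class is algorithmically hard: it cannot be learned with fewer anomalies, however many mind changes are allowed.

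Intrinsic complexity was studied for languages in [10] and related to ordinal bounds in [11]. Characterizations in the style of [8] were obtained for languages in [9] and for uniform learning in [16]. The connections of mind changes and reductions with accumulation order and continuous maps are developed in [4,13]. To our knowledge, none of these papers contains the new cases above. Counters more general than ordinals appear in [2,15]. We use the coding of hypotheses by functions of finite support from [5,8], the continuity argument of Kreisel, Lacombe and Shoenfield [12], and the moving anomalies of Case and Smith [3].

Section 2 introduces the learning types and gives normal forms for reductions. Section 3 presents two standard complete classes. The characterizations are proved in Section 4, and the central case of the table is treated in Section 5. Section 6 discusses the results.

## 2. Preliminary definitions and notation

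Let $R$ be the set of total recursive functions, $\varphi$ an acceptable programming system, and $\langle\cdot,\cdot\rangle$ a recursive pairing function [14]. We identify finite objects with their codes, and functions with their sequences of values. Put $f[n]=(f(0),\dots,f(n-1))$. The prefix relation is denoted by $\sqsubseteq$. Two strings are *incomparable* if neither is a prefix of the other.

A class is *r.e.* if it has the form $\{w_i\mid i\in\mathbb N\}$ with $w_i(x)$ recursive in $i$ and $x$. We then call $w$ a *numbering* of the class. A function $f$ is an *accumulation point* of $U$ if every $f[n]$ is extended by a member of $U$ other than $f$. A non-empty class is *dense* if each of its members is an accumulation point of it.

For partial functions, or for strings of equal length, $dist$ denotes the number of arguments at which they differ. An argument at which only one of them is defined counts as a difference. For $a\in\mathbb N$, a program $p$ is *$a$-correct* for $f$ if $dist(\varphi_p,f)\leq a$. It is *$*$-correct* if this distance is finite. A class is *$a$-separated* if its distinct members have distance greater than $2a$, or infinite distance when $a=*$. Two distinct recursive functions have no common $a$-correct program iff they form an $a$-separated class.

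We represent a *recursive operator* by a recursive monotone map $\Theta$ on strings and put $\Theta(f)=\bigcup_n\Theta(f[n])$. As in [8], an operator used in a reduction need not give total output outside the class being reduced.

**Definition 2.1.** A *counter* $Q$ consists of an r.e. relation $\to$ on the natural numbers, which we call *states*, and an initial state $q_0$.

A *$Q$-sequence* is a finite or infinite sequence consisting of zero or more symbols ? followed by pairs $(e,q)$ of a program and a state. Its first pair must have state $q_0$. Whenever $(e,q)$ is immediately followed by a different pair $(e',q')$, we require $q\to q'$. A *block* is a maximal run of equal pairs.

For $a\in\mathbb N\cup\{*\}$, an infinite $Q$-sequence is *$EX^a_Q$-admissible* for $f$ if it converges to a pair whose program is $a$-correct for $f$.

A machine $\mathtt M$ computes one output for each non-empty string. We write $\mathtt M(\sigma)$ and $\mathtt M(f)$ for the sequences of its outputs on the non-empty prefixes of $\sigma$ and $f$. A class $U\subseteq R$ belongs to $EX^a_Q$ if there is an $\mathtt M$ such that $\mathtt M(f)$ is $EX^a_Q$-admissible for every $f\in U$. The superscript $0$ is omitted.

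The counter with the single loop $q_0\to q_0$ gives $EX^a$. The counter $Q_m$, given by $m\to m-1\to\dots\to0$ with $q_0=m$, gives $EX^a_m$. In both cases states can be effectively attached to, or erased from, the usual admissible sequences. Hence the reducibilities below agree with those of [8]. Every r.e. class belongs to $EX$ [7].

For an ordinal bound, let $q_0$ be a notation in Kleene's $O$, and let $q\to q'$ iff $q'<_Oq\leq_Oq_0$. The resulting type can depend on the notation [1], and our results hold for each notation.

We call $Q$ *trivial* if there is no $q$ with $q_0\to q$. We call it *endless* if there is a recursive infinite path starting at $q_0$. The counters for positive integer and ordinal bounds are neither trivial nor endless.

**Definition 2.2** (after [5,8]). We write $U\leq^a_QV$ if there are recursive operators $\Theta$ and $\Xi$ such that, for every $f\in U$,

1. $\Theta(f)\in V$, and
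2. $\Xi$ maps each $EX^a_Q$-admissible sequence for $\Theta(f)$ to one for $f$.

For the single loop we write $U\leq^aV$. A class $V\in EX^a_Q$ is *$EX^a_Q$-complete* if $U\leq^a_QV$ for all $U\in EX^a_Q$. It is *$EX^a$-complete for $EX^a_Q$* if $U\leq^aV$ for all such $U$.

Both reducibilities are transitive. The second notion of completeness extends the relaxed notion of [8, Definition 3.1].

Our first lemma says that, unless $Q$ is endless, an operator on hypotheses cannot change its mind before its input does. Otherwise the input could copy its moves forever.

**Lemma 2.1.** *Suppose that $Q$ is not endless. Let $\Psi$ be a recursive operator, $\rho=(b,q_0)^n$ with $n\geq1$, $b_0,b_1$ programs, and $E_0,E_1$ disjoint sets of programs. Suppose that, for $i=0,1$, every $Q$-sequence that extends $\rho$ and converges to a pair with program $b_i$ is mapped by $\Psi$ to a $Q$-sequence that converges to a pair with program in $E_i$. If $\Psi(\rho)$ is a $Q$-sequence, then it has at most one block.*

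**Proof.** Suppose that it has at least two. We effectively construct finite $Q$-sequences $\rho=\rho_0\sqsubseteq\rho_1\sqsubseteq\cdots$. Each $\Psi(\rho_k)$ will be a $Q$-sequence with at least $k+2$ blocks. If these blocks have states $r_0,r_1,\dots$, then $\rho_k$ will end in state $r_k$. This holds for $k=0$.

Given $\rho_k$, we have $r_k\to r_{k+1}$. Hence $\rho_k(b_i,r_{k+1})^\infty$ is a $Q$-sequence for $i=0,1$. The images of these two sequences extend $\Psi(\rho_k)$ and have different limits. One of them therefore has more blocks than $\Psi(\rho_k)$. Search for $i$ and $t\geq1$ such that a further block appears in $\Psi(\rho_k(b_i,r_{k+1})^t)$, and let $\rho_{k+1}=\rho_k(b_i,r_{k+1})^t$.

Now $q_0=r_0\to r_1\to\cdots$ is a recursive infinite path, a contradiction. □

Fix $a$ and an operator $\Theta$ mapping $U$ into $R$. A *limit decoder* is a recursive function $\delta$ such that $\lim_s\delta(p,s)$ exists and is $a$-correct for $f$ whenever $f\in U$ and $p$ is $a$-correct for $\Theta(f)$. A *direct decoder* is a recursive function $h$ such that $h(p)$ is $a$-correct for $f$ under the same assumptions.

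**Lemma 2.2.**

1. *$U\leq^aV$ iff some recursive operator from $U$ into $V$ has a limit decoder.*
2. *If some recursive operator from $U$ into $V$ has a direct decoder, then $U\leq^a_QV$. Also, $U\leq^a_QV$ implies $U\leq^aV$.*
3. *If $Q$ is endless or $a=*$, then $\leq^a_Q$ and $\leq^a$ coincide.*
4. *Suppose that $Q$ is not endless and $U$ contains two functions at infinite distance. If $\Theta,\Xi$ witness $U\leq^a_QV$, then $\Theta$ has a direct decoder.*

**Proof.** Let $\Theta,\Xi$ witness $U\leq^a_QV$. Define $\delta(p,s)$ to be the last program in $\Xi((p,q_0)^s)$, or $0$ if there is none. This is a limit decoder.

Conversely, let $\delta$ be a limit decoder and let $Q$ be endless. Replace the program $p_s$ at position $s$ of an admissible sequence by $\delta(p_s,s)$. Attach new states by advancing along a recursive infinite path at each change of program. This gives a reduction. We have proved Clause 1, the second part of Clause 2, and the endless case of Clause 3.

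A direct decoder gives a reduction if we apply it to the programs and keep the states. This completes Clause 2. For $a=*$, a limit decoder gives a direct one by $\varphi_{h(p)}(x)=\varphi_{\delta(p,x)}(x)$. This completes Clause 3.

For Clause 4, choose $f_0,f_1\in U$ at infinite distance. Let $b_i$ be a program for $\Theta(f_i)$, and let $E_i$ be the set of $a$-correct programs for $f_i$. If $p$ is $a$-correct for $\Theta(f)$ with $f\in U$, then $\Xi((p,q_0)^\infty)$ is admissible for $f$. By Lemma 2.1 it has only one block. So let $h(p)$ be a program that waits for the first program in this sequence and simulates it. □

The next lemma is essentially Claim B in the proofs of [8, Theorems 4.2 and 4.3].

**Lemma 2.3.** *Let $u$ be a one-one numbering of an $a$-separated class. From an $a$-correct program $p$ for $u_i$, one can compute $i$ in the limit.*

**Proof.** Let $D(j,s)$ count the $x\leq s$ for which $\varphi_p(x)$ converges within $s$ steps to a value other than $u_j(x)$. For finite $a$, the inequality $D(j,s)\leq a$ holds for all $s$ iff $j=i$. At time $s$, guess the least $j\leq s$ satisfying it, if any. For $a=*$, the function $D(j,\cdot)$ is bounded iff $j=i$. In this case guess the first component of the least $\langle j,k\rangle\leq s$ with $D(j,s)\leq k$, if any. □

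## 3. Standard examples of complete classes

Our first class records the possible histories of a learner. A *mark* with program $e$ and state $q$ is the number $1+\langle e,q\rangle$. A *node* is a string
$$\nu=c_0\,0^{t_1}c_1\cdots0^{t_k}c_k,$$
where $k,t_1,\dots,t_k\geq0$ and the $c_i$ are marks whose states form a path from $q_0$. Write $e(\nu)$ and $q(\nu)$ for the program and state of its last mark.

The nodes of length one are *roots*. The *children* of $\nu$ are the nodes $\nu0^tc$ with $c$ a mark. We can enumerate all nodes without repetition, with parents before children.

For a node $\nu$, define
$$f_\nu(x)=\text{the longest node }\mu\sqsubseteq\nu\text{ with }|\mu|\leq x+1,$$
and let $F_Q$ be the r.e. class of all $f_\nu$. The following facts are immediate.

- We have $f_\nu(x)=\nu$ for $x\geq|\nu|-1$. Thus $F_Q$ is $a$-separated for every $a$.
- If $\mu$ is a child of $\nu$, then $f_\mu$ first differs from $f_\nu$ at $|\mu|-1$.
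- Recursive operators transform $\nu0^\infty$ into $f_\nu$ and back.
- We have $F_Q\in EX_Q$. On reading the value $\mu$, a learner outputs a fixed program for $f_\mu$ with the state $q(\mu)$.

**Lemma 3.1.** *Let $(u_\nu)$ be a uniformly recursive family of total functions, indexed by the nodes. Suppose that $u_\mu[|\mu|]=u_\nu[|\mu|]$ whenever $\mu$ is a child of $\nu$. Then some recursive operator maps each $f_\nu$ to $u_\nu$.*

**Proof.** Put $\Lambda(f)(x)=u_{f(x)}(x)$. If $\mu=f_\nu(x)$, then every node after $\mu$ on the way to $\nu$ has length greater than $x+1$. Hence $u_\mu(x)=u_\nu(x)$. □

**Theorem 3.1.** *For every $Q$ and every $a\in\mathbb N\cup\{*\}$, the class $F_Q$ is $EX^a$-complete for $EX^a_Q$.*

**Proof.** Let $\mathtt M$ witness $U\in EX^a_Q$, and let $f\in U$. Delete the symbols ? from $\mathtt M(f)$. Replace the first pair of each block by its mark, and all other pairs by $0$. The result is $\nu0^\infty$ for a node $\nu$ such that $e(\nu)$ is $a$-correct for $f$. Put $\Theta(f)=f_\nu$. By Lemma 2.3, we can find $\nu$, and hence $e(\nu)$, in the limit from any $a$-correct program for $f_\nu$. □

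A *recursive embedding* of $U$ into $V$ is a recursive operator $\Theta$ with $\Theta(U)\subseteq V$ for which some recursive operator maps $\Theta(f)$ back to $f$, for all $f\in U$. Applying the inverse operator to $\varphi_p$ gives a direct decoder for $a=0$.

**Theorem 3.2.** *Every class in $EX_Q$ embeds recursively into $F_Q$. In particular, $F_Q$ is $EX_Q$-complete.*

**Proof.** Let $\mathtt M$ witness $U\in EX_Q$. We modify the preceding construction so that each zero certifies a part of the current hypothesis. On input $f$, write a sequence as follows.

*Stage $s$, $s\geq0$.* If a block of $\mathtt M(f)$ begins at position $s$, append its mark. Otherwise, if some mark has been written, let $e$ be the program of the last one, and let $x$ be the next free position. Append $0$ provided that $\varphi_e(y)$ converges to $f(y)$ within $s$ steps for every $y\leq x$. In all other cases append nothing.

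For $f\in U$, the last program is correct. So the result is $\nu0^\infty$ for a node $\nu$, and we put $\Theta(f)=f_\nu$.

To recover $f(y)$ from $\nu0^\infty$, find a zero at a position $x\geq y$. If $e$ is the program of the last mark before that position, then $f(y)=\varphi_e(y)$. □

Our second class is a self-describing relative of the cylinder classes of [5]. Write $(s\otimes d)(x)=\langle s(x),d(x)\rangle$. Let $C^a_Q$ consist of all $s\otimes d$ such that

- $d\in R$, and $s$ is an infinite $Q$-sequence converging to some $(e,q)$;
- $\varphi_e(x)=d(x)$ at all positions $x$ in the last block of $s$, with at most $a$ exceptions (finitely many if $a=*$).

**Theorem 3.3.** *For every $Q$ and $a$, the class $C^a_Q$ is $EX^a_Q$-complete.*

**Proof.** A learner for $C^a_Q$ outputs ? as long as $s$ does. Suppose that a block with pair $(e,q)$ begins at position $t$. Throughout this block the learner outputs $(e',q)$, where $e'$ reproduces the input below $t$ and computes $\langle(e,q),\varphi_e(x)\rangle$ for $x\geq t$. Thus $C^a_Q\in EX^a_Q$.

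If $\mathtt M$ witnesses $U\in EX^a_Q$, put $\Theta(f)=\mathtt M(f)\otimes f$. Taking second components gives a direct decoder. □

## 4. Characterizations of completeness

A *labelled class* is an r.e. class $W$ together with a numbering $w$, possibly with repetitions, and a recursive function $\ell$ from indices to states. Put $W_q=\{w_i\mid\ell(i)=q\}$.

**Definition 4.1.** A labelled class $W$ is *$Q$-dense* if $W_{q_0}$ is infinite and, whenever $q\to q'$, every member of $W_q$ is an accumulation point of $W_{q'}$.

**Theorem 4.1.** *Let $Q$ be any counter, $a\in\mathbb N\cup\{*\}$, and $V\in EX^a_Q$. Then $V$ is $EX^a$-complete for $EX^a_Q$ iff it contains an $a$-separated $Q$-dense class. If $Q$ is endless or $a=*$, this condition also characterizes $EX^a_Q$-completeness.*

**Proof.** Necessity: Let $\Theta$ map $F_Q$ into $V$ and have a limit decoder. Put $w_\nu=\Theta(f_\nu)$, with label $q(\nu)$. For $\nu\neq\mu$, a common $a$-correct program for $w_\nu$ and $w_\mu$ would decode to one for $f_\nu$ and $f_\mu$, which is impossible. So the $w_\nu$ are distinct and form an $a$-separated class.

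The roots supply infinitely many functions with label $q_0$. Suppose that $q(\nu)\to q'$, and let $c$ be a mark with state $q'$. The functions $f_{\nu0^tc}$ converge to $f_\nu$ as $t\to\infty$. By continuity their images converge to $w_\nu$.

Sufficiency: Let $W\subseteq V$ be $a$-separated and $Q$-dense. Go through the nodes, with parents before children. For each node $\mu$, search for $u_\mu\in W_{q(\mu)}$ that differs from all functions chosen earlier. If $\mu$ has a parent $\nu$, also require $u_\mu[|\mu|]=u_\nu[|\mu|]$. By $Q$-density, infinitely many functions qualify. The search succeeds because inequality of total recursive functions is semidecidable.

Lemma 3.1 gives an operator mapping $f_\nu$ to $u_\nu$, and Lemma 2.3 gives a limit decoder for it. Hence $F_Q\leq^aV$, and Theorem 3.1 applies.

The last assertion follows from Lemma 2.2(3). □

For the single loop we recover Theorems 4.1–4.3 of [8]. Here, for finite $a$, one uses that every r.e. dense class has an $a$-separated r.e. dense subclass [8, Lemma 4.1]. For $Q_m$ and $a=0$ we recover their Theorem 4.4, since the classes $W_q$ obtained in the necessity proof are pairwise disjoint.

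We now turn to reductions that respect the counter. A direct decoder forces the inverse of $\Theta$ to be effectively continuous on r.e. classes. The next lemma adapts the argument of [12] to programs with anomalies.

**Lemma 4.1.** *Let $a\in\mathbb N$, and let $(f_i)$ be a numbering of a class $U$. Let $\Theta$ be a recursive operator from $U$ into $R$ with a direct decoder $h$, and put $w_i=\Theta(f_i)$. Then there is a recursive function $\kappa$ such that, for all $i,j,x$,*
$$dist(f_i[x],f_j[x])>2a\quad\Longrightarrow\quad dist\bigl(w_i[\kappa(i,x)],w_j[\kappa(i,x)]\bigr)>2a.$$

**Proof.** Fix $i$ and $x$. Call $j$ *far* if $dist(f_i[x],f_j[x])>2a$. For each set $X$ of at most $a$ arguments, the Recursion Theorem gives the following program $p$, effectively in $i,x,X$.

Let $k_X$ be the least number of steps within which $\varphi_{h(p)}$ is seen to agree with $f_i$ at all but at most $a$ arguments below $x$. Put $k_X=\infty$ if this never happens. On an argument $y<k_X$ outside $X$, program $p$ outputs $w_i(y)$. On any other $y$, it waits until $k_X$ is found. It then searches for the first far $j$ such that $w_j$ differs from $w_i$ at no more than $a$ arguments in $[0,k_X)\setminus X$, and outputs $w_j(y)$.

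If $k_X=\infty$, then $p$ is $a$-correct for $w_i$. So $h(p)$ is $a$-correct for $f_i$, which makes $k_X$ finite. Thus $k_X$ is always finite and can be computed.

If the search finds $j$, then $p$ is $a$-correct for $w_j$, and $h(p)$ is $a$-correct for $f_j$. Below $x$, the function $\varphi_{h(p)}$ is then within distance $a$ of both $f_i$ and $f_j$. This is impossible for a far $j$. Hence, for every far $j$, the functions $w_i$ and $w_j$ have more than $a$ differences in $[0,k_X)\setminus X$.

Let $\kappa(i,x)$ be the maximum of $k_X$ over all $X\subseteq[0,k_\emptyset)$ with at most $a$ elements. For a far $j$, let $X$ consist of $a$ of the differences below $k_\emptyset$. There are more than $a$ further differences below $k_X$, as required. □

Density only asks for some function branching off beyond each initial segment. The following condition asks for infinitely many, all branching off within a computable finite interval and effectively distinguishable from each other.

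**Definition 4.2.** Let $W$ be a labelled class and $P$ a set of states. A *spread for $P$* is an r.e. set of pairs $(j,\sigma)$ with $\sigma\sqsubseteq w_j$ such that

- the strings of distinct pairs are incomparable;
- for each $q\in P$, infinitely many of the pairs have $\ell(j)=q$.

The class $W$ is *strongly $Q$-dense* if the following hold.

1. There is a spread for $\{q_0\}$.
2. From $i$ and $n$ one can compute a number $k>n$ and an r.e. index of a spread for $\{q\mid\ell(i)\to q\}$, all of whose strings extend $w_i[n]$ and are incomparable with $w_i[k]$.

**Theorem 4.2.** *For any counter $Q$ and any $V\in EX_Q$, the following are equivalent.*

1. *$V$ is $EX_Q$-complete.*
2. *$V$ contains a strongly $Q$-dense class.*
3. *Every class in $EX_Q$ embeds recursively into $V$.*

**Proof.** Clause 3 implies Clause 1 by Lemma 2.2(2).

Necessity ($1\Rightarrow2$): We distinguish two cases.

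*Case 1. $Q$ is not endless.* By Lemma 2.2(4), some operator $\Theta$ from $F_Q$ into $V$ has a direct decoder. Give $w_\nu=\Theta(f_\nu)$ the label $q(\nu)$. Lemma 4.1 with $a=0$ gives a recursive $\kappa$ such that
$$w_\nu[\kappa(\nu,x)]\sqsubseteq w_\mu\quad\Longrightarrow\quad f_\nu[x]=f_\mu[x].\tag{1}$$
Hence the pairs $(\nu,w_\nu[\kappa(\nu,1)])$, for roots $\nu$, form a spread for $\{q_0\}$.

Given $\nu$ and $n$, find $x>|\nu|$ with $w_\nu[n]\sqsubseteq\Theta(f_\nu[x-1])$. Put $k=\max\{n+1,\kappa(\nu,x)\}$. For each child $\mu$ of $\nu$ of length $x$, put
$$\sigma_\mu=w_\mu[\max\{k,\kappa(\mu,x)\}].$$
These $f_\mu$ and $f_\nu$ share their first $x-1$ values, so every $\sigma_\mu$ extends $w_\nu[n]$. They have pairwise different values at $x-1$. By (1), the $\sigma_\mu$ are therefore incomparable with each other and with $w_\nu[k]$. Each state $q$ with $q(\nu)\to q$ labels infinitely many of these children. Thus the pairs $(\mu,\sigma_\mu)$ form the required spread.

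*Case 2. $Q$ is endless.* By Theorem 4.1, $V$ contains a $Q$-dense class $W$. The union $D$ of the classes $W_q$ along a recursive infinite path from $q_0$ is r.e. and dense. Number and label $D$ so that every member occurs with every label.

Given an index of $g\in D$ and a string $\tau\sqsubseteq g$, we can successively find members of $D$ that first differ from $g$ at increasing arguments beyond $\tau$. Cut each of them just after that argument, and choose their indices so that every label occurs infinitely often. This is a spread for $\mathbb N$ whose strings extend $\tau$.

For Condition 1 of Definition 4.2, take $\tau$ empty. For Condition 2, find $g\in D$ and $k>n$ with $g[n]=w_i[n]$ and $g[k]\neq w_i[k]$, and take $\tau=g[k]$.

Sufficiency ($2\Rightarrow3$): Let $W\subseteq V$ be strongly $Q$-dense. By Theorem 3.2 it suffices to embed $F_Q$ into $W$. We effectively assign to each node $\nu$ a pair $(j_\nu,\sigma_\nu)$ from some spread, with $\ell(j_\nu)=q(\nu)$, and put $u_\nu=w_{j_\nu}$.

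The roots receive distinct pairs from a spread for $\{q_0\}$. Once $\nu$ has its pair, put $k_{\nu,0}=\max\{|\sigma_\nu|,|\nu|+1\}$. For $t=0,1,\dots$, apply Condition 2 to $j_\nu$ and $k_{\nu,t}$. This gives a number $k_{\nu,t+1}>k_{\nu,t}$ and a spread. As the children of the form $\nu0^tc$ are enumerated, assign to them distinct pairs of this spread with the right labels.

Since $k_{\nu,t}\geq|\nu|+t+1$, Lemma 3.1 gives an operator mapping each $f_\nu$ to $u_\nu$. It remains to invert it.

**Claim.** If $u_\nu[k_{\nu,t}]\sqsubseteq u_\mu$, then $\nu0^t\sqsubseteq\mu0^\infty$.

**Proof of Claim.** For any node $\lambda$, the string assigned to a child $\lambda0^rc$ extends $u_\lambda[k_{\lambda,r}]$ and is incomparable with $u_\lambda[k_{\lambda,r+1}]$. So it extends $\sigma_\lambda$ and is not a prefix of $u_\lambda$. It also follows that distinct children of $\lambda$ have incomparable strings, whether or not they have the same length. Distinct roots have incomparable strings as well.

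By assumption, $\sigma_\nu\sqsubseteq u_\mu$. The preceding observations exclude both that $\nu$ and $\mu$ are incomparable and that $\mu$ is a proper prefix of $\nu$. Hence $\nu\sqsubseteq\mu$. If $\nu=\mu$, we are done. Otherwise $\mu$ extends a child $\nu0^rc$, so $u_\mu$ does not extend $u_\nu[k_{\nu,r+1}]$. Therefore $t\leq r$. □

On input $u_\mu$, enumerate the pairs $(\nu,t)$ with $u_\nu[k_{\nu,t}]\sqsubseteq u_\mu$, and output the values of $\nu0^t$. By the Claim, these are values of $\mu0^\infty$. The pairs $(\mu,t)$ supply all of them. From $\mu0^\infty$ we compute $f_\mu$. □

For finite bounds the spreads can be extracted from a learner, and the condition becomes simpler.

**Corollary 4.1.** *A class $V\in EX_m$ is $EX_m$-complete iff it contains a $Q_m$-dense class $W$, with labels in $\{0,\dots,m\}$, for which there is a recursive function $k$ with the following property. For all $n$ and all $i$ with $\ell(i)>0$, infinitely many members of $W_{\ell(i)-1}$ extend $w_i[n]$ but not $w_i[k(i,n)]$.*

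**Proof.** Necessity: Apply Theorem 4.2 and discard the indices with labels above $m$.

Sufficiency: Let $\mathtt N$ learn $V$ with at most $m$ mind changes. By induction on $\ell(j)$, it makes at most $m-\ell(j)$ mind changes on $w_j$. Indeed, if $\ell(j)>0$, then a different function of label $\ell(j)-1$ that agrees with $w_j$ beyond the point of convergence forces a further mind change.

Call $j$ *tight* if this bound is attained. The tight indices form an r.e. set, which contains all indices of label $m$. For tight $j$ we can compute the prefix $\sigma_j\sqsubseteq w_j$ at which $\mathtt N$ converges. If two tight indices have the same label and comparable prefixes, then their final programs coincide, and hence so do their functions.

We show that the tight indices give a strongly $Q_m$-dense class. For Condition 1, enumerate the functions of label $m$ without repetition, together with their prefixes $\sigma_j$.

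For Condition 2, let $i$ be tight. If $\ell(i)=0$, use the empty spread. Otherwise put $n'=\max\{n,|\sigma_i|\}$ and $k'=k(i,n')$. Enumerate without repetition the functions $w_j$ of label $\ell(i)-1$ that extend $w_i[n']$ but not $w_i[k']$. Each of them forces a further mind change, so $j$ is tight. The strings $w_j[\max\{k',|\sigma_j|\}]$ give the required spread. □

Consider the class $FINSUP_m$ from [8], which consists of the functions with at least one and at most $m+1$ non-zero values. Give a function with $r$ such values the label $m+1-r$. Infinitely many values can be placed at any one position beyond its support. Thus Corollary 4.1 shows that $FINSUP_m$ is $EX_m$-complete, which strengthens [8, Theorem 3.4].

The $\{0,1\}$-valued part of $FINSUP_m$ is also $Q_m$-dense, and so is $EX$-complete for $EX_m$. For $m\geq1$, however, it is not $EX_m$-complete. In any $Q_m$-dense subclass, induction on $q$ shows that a function of label $q$ has at most $m+1-q$ ones. A function of label $m$ therefore has exactly one, and a function of label $m-1$ has at most two. Beyond the single one of the former, only finitely many of the latter can branch off in any finite interval. Hence the two notions of completeness differ for every $m\geq1$.

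Next we consider trivial counters, which allow no mind change.

**Definition 4.3.** For $a\in\mathbb N$, a class is *$a$-isolated* if it has a numbering $w$ and a recursive function $k$ such that $dist(w_i[k(i)],w_j[k(i)])>2a$ whenever $i\neq j$.

**Theorem 4.3.** *For any $a\in\mathbb N$, a class $V\in EX^a_0$ is $EX^a_0$-complete iff it contains an $a$-isolated class.*

**Proof.** Necessity: Reduce the class of constant functions $f_i=i^\infty$ to $V$. By Lemma 2.2(4) there is a direct decoder. Apply Lemma 4.1 with $x=2a+1$.

Sufficiency: Let $\mathtt M$ witness $U\in EX^a_0$. Put $\Theta(f)=w_e$, where $e$ is the first program in $\mathtt M(f)$. Let $h(p)$ be a program that searches for an $i$ such that $\varphi_p$ agrees with $w_i$ at all but at most $a$ arguments below $k(i)$, and then simulates $\varphi_i$. If $p$ is $a$-correct for $w_e$, then $e$ passes this test, and by $a$-isolation no other index does. Hence $h$ is a direct decoder. □

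For $a\geq1$ this condition is again strictly stronger than that of Theorem 4.1. To see this, take a limit-recursive 1-generic function $G$, as given by the finite extension method. Thus, for every r.e. set of strings, some prefix of $G$ either belongs to the set or has no extension in it. Let $(G_i)$ be a recursive approximation to $G$. The functions $i\,G_i[i]\,i^\infty$ form an infinite, $a$-separated r.e. class in $EX_0$.

Suppose that $w$ and $k$ described an $a$-isolated subclass. Delete the first value of $w_j$ to obtain $v_j$, and put $\sigma_j=v_j[k(j)]$. The $v_j$ converge to $G$, and no $v_i$ with $i\neq j$ extends $\sigma_j$. So no $\sigma_j$ is a prefix of $G$. By genericity, some $\gamma\sqsubseteq G$ is extended by no $\sigma_j$. For large $j$, both $\gamma$ and $\sigma_j$ are prefixes of $v_j$. This gives $\sigma_j\sqsubseteq\gamma\sqsubseteq G$, a contradiction.

## 5. Completeness versus algorithmic simplicity

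It remains to consider $0<a<\infty$ with a counter that is neither trivial nor endless. The simplest such type is $EX^1_1$. Complete classes exist by Theorem 3.3. We show that all of them need the full allowance of anomalies.

**Theorem 5.1.** *Let $1\leq a<\infty$, and let $Q$ be neither trivial nor endless. Then no $EX^a_Q$-complete class belongs to $EX^{a-1}$. In particular, no such class is contained in an r.e. class.*

We will build a program $p$ and make the direct decoder commit an irrevocable error, at a cost of at most one error in $p$. We then use a mind change to introduce a hypothesis with $a$ undefined values. An $EX^{a-1}$-learner for the complete class will ensure that these cost $p$ at most $a-1$ further errors, whereas they cost the decoder $a$.

**Proof.** Suppose that $V$ is $EX^a_Q$-complete and that $\mathtt L$ witnesses $V\in EX^{a-1}$. We may assume that $\mathtt L$ outputs only programs. Let $\mathtt N$ witness $V\in EX^a_Q$. The class $C=C^a_Q$ contains two functions at infinite distance. By Lemma 2.2(4), some operator $\Theta$ from $C$ into $V$ has a direct decoder $h$.

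Let $z_0$ and $z_1$ be programs for $0^\infty$ and $1^\infty$. Write $\|d\|$ for the number of non-zero values of $d$. If $\|d\|\leq a$, then the function
$$\widehat d=(z_0,q_0)^\infty\otimes d$$
belongs to $C$.

**Claim A.** If $\|d\|\leq a$, then $\mathtt N(\Theta(\widehat d))$ has only one block.

**Proof of Claim A.** Fix $n\geq1$, and put $\rho=(z_0,q_0)^n$. For a sequence $s$, let $d_s$ agree with $d$ below $n$. For $x\geq n$, let $d_s(x)=1$ if $s(x)$ has program $z_1$, and $d_s(x)=0$ otherwise. Define the operator
$$\Psi(s)=\mathtt N(\Theta(s\otimes d_s)).$$

Let $s$ be a $Q$-sequence that extends $\rho$ and converges to a pair with program $z_i$. Its last block begins either at $0$ or at a position at least $n$. In both cases $s\otimes d_s\in C$, and $d_s$ is eventually equal to $i$. Hence $\Psi(s)$ is a $Q$-sequence converging to a pair with program in
$$E_i=\{b\mid\varphi_{h(b)}(x)\text{ is defined and has second component }i\text{ for almost all }x\}.$$
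The sets $E_0$ and $E_1$ are disjoint. By Lemma 2.1, the $Q$-sequence $\Psi(\rho)=\mathtt N(\Theta(\widehat d[n]))$ has at most one block. Since $n$ was arbitrary, the claim follows. □

**Claim B.** There are a function $d_0$ with $\|d_0\|<a$ and a number $n$ with the following property. If $d$ is obtained from $d_0$ by changing at most one value, at an argument at least $n$, then
$$dist(\Theta(\widehat d),\Theta(\widehat{d_0}))\leq1.$$

**Proof of Claim B.** Choose $n_0$ such that $\mathtt N(\Theta(\widehat{0^\infty}[n_0]))$ contains a program $b$. Let $B$ be the set of all $d$ that vanish below $n_0$ and satisfy $\|d\|\leq a$. By Claim A,
$$c(d):=dist(\varphi_b,\Theta(\widehat d))\leq a\qquad\text{for all }d\in B.$$
The inequality $c(d)\geq2\|d\|$ holds for $d=0^\infty$. Among the members of $B$ that satisfy it, choose $d_0$ with $\|d_0\|$ maximal. Then $\|d_0\|\leq a/2<a$.

Choose $n\geq n_0$ beyond the support of $d_0$, and so large that all differences between $\varphi_b$ and $\Theta(\widehat{d_0})$ lie in the domain of the string $\theta=\Theta(\widehat{d_0}[n])$.

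Let $d\neq d_0$ be as in the claim. Then $d\in B$ and $\|d\|=\|d_0\|+1$. By maximality,
$$c(d)\leq2\|d_0\|+1\leq c(d_0)+1.$$
Both images extend $\theta$, and beyond $\theta$ the function $\varphi_b$ equals $\Theta(\widehat{d_0})$. Hence the distance between the images is $c(d)-c(d_0)\leq1$. □

Fix $d_0$ and $n$ as in Claim B. Since $Q$ is not trivial, there is a state $q_1$ with $q_0\to q_1$. Since $Q$ is not endless, $q_1\neq q_0$. By the Double Recursion Theorem [14], we may define two programs $p$ and $e$ by the following construction, which refers to both.

*Initialization.* Copy the values of $\Theta(\widehat{d_0})$ into $\varphi_p$, one at a time. In parallel, search for $x_0\geq n$ such that $\varphi_{h(p)}(x_0)$ converges, and stop copying when one is found. The search succeeds, since otherwise $\varphi_p=\Theta(\widehat{d_0})$ and $h(p)$ would be $a$-correct for $\widehat{d_0}$.

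Choose $d$ equal to $d_0$ outside $x_0$ such that
$$\widehat d(x_0)\neq\varphi_{h(p)}(x_0).\tag{2}$$
Choose $t>x_0$ such that $\Theta(\widehat d[t])$ is non-empty and is defined wherever $\varphi_p$ has been defined. Put $\tau_0=\widehat d[t]$.

At the start of stage $k$ we will have a string $\tau_k\sqsupseteq\tau_0$ with two properties.

- **(I1)** So far, $\varphi_e$ is defined exactly on $[t,|\tau_k|)$. On this interval, $\tau_k(x)=\langle(e,q_1),\varphi_e(x)\rangle$.
- **(I2)** So far, $\varphi_p$ is defined only within the domain of $\Theta(\tau_k)$. At most one of its defined values disagrees with $\Theta(\tau_k)$.

For $k=0$, property (I1) is immediate and (I2) follows from Claim B.

*Stage $k$, $k\geq0$.* Let $b_k$ be the last program in $\mathtt L(\Theta(\tau_k))$, and let $X=[|\tau_k|,|\tau_k|+a)$. For $y=0,\dots,a$, put
$$g_y=\tau_k\,\langle(e,q_1),y\rangle^a\,\langle(e,q_1),0\rangle^\infty.$$
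For $x=|\tau_k|+a,\ |\tau_k|+a+1,\dots$, perform the following steps, where $\theta_y=\Theta(g_y[x+1])$.

1. Define $\varphi_e(x)=0$.
2. For each $z$ at which all the $\theta_y$ are defined and agree, give $\varphi_p(z)$ their common value, unless it is already defined.
3. Check whether one of the following holds for some $y$:
   - $\mathtt L$ outputs a program other than $b_k$ on a string $\sigma$ with $\Theta(\tau_k)\sqsubseteq\sigma\sqsubseteq\theta_y$;
   - for some $z$ with $|\Theta(\tau_k)|\leq z<|\theta_y|$, the computation $\varphi_{b_k}(z)$ converges within $x$ steps to a value other than $\theta_y(z)$.

   If so, take the least such $y$, define $\varphi_e$ to be $y$ on $X$, put $\tau_{k+1}=g_y[x+1]$, and go to stage $k+1$.

A completed stage clearly preserves (I1). It preserves (I2) because every new value of $\varphi_p$ agrees with all the $\theta_y$.

**Claim C.** Some stage never ends.

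**Proof of Claim C.** Otherwise $g=\bigcup_k\tau_k$ is recursive. Its first component is the $Q$-sequence $(z_0,q_0)^t(e,q_1)^\infty$, so $g\in C$ by (I1). Thus $\Theta(g)\in V$, and $\mathtt L$ converges on $\Theta(g)$ to a program with finitely many errors. For large $k$, both the point of convergence and all these errors lie within $\Theta(\tau_k)$. Neither alternative of step 3 can then hold for $\Theta(\tau_{k+1})$, a contradiction. □

Consider the stage $k$ that never ends. Then $\varphi_e$ is defined at all $x\geq t$ outside $X$, and there it gives the second component of every $g_y$. Hence all $g_y$ belong to $C$, and all $\Theta(g_y)$ belong to $V$.

The first alternative of step 3 never holds, so $\mathtt L$ converges to $b_k$ on every $\Theta(g_y)$. In particular, $\varphi_{b_k}$ is undefined at no more than $a-1$ arguments. The second alternative never holds either. So, beyond $\Theta(\tau_k)$, all the $\Theta(g_y)$ agree wherever $\varphi_{b_k}$ is defined. They also all extend $\Theta(\tau_k)$. Thus they have a common value at all but at most $a-1$ arguments.

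By step 2, $\varphi_p$ is therefore undefined at no more than $a-1$ arguments. By (I2) and step 2, at most one of its defined values is wrong for any given $\Theta(g_y)$. So $p$ is $a$-correct for every $\Theta(g_y)$, and $h(p)$ is $a$-correct for every $g_y$.

However, at each of the $a$ arguments in $X$, the function $\varphi_{h(p)}$ agrees with at most one of the $a+1$ functions $g_y$. Some $g_y$ therefore differs from $\varphi_{h(p)}$ throughout $X$. By (2), it also differs at $x_0\notin X$. This gives $a+1$ errors, a contradiction. □

We can now say exactly how far characterizations of the kind found in [8] extend.

**Theorem 5.2.** *For any counter $Q$ and any $a\in\mathbb N\cup\{*\}$, the following are equivalent.*

1. *There is a collection $\mathcal P$ of r.e. classes such that a class in $EX^a_Q$ is $EX^a_Q$-complete iff it contains a member of $\mathcal P$.*
2. *Some r.e. class is $EX^a_Q$-complete.*
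3. *$a\in\{0,*\}$, or $Q$ is trivial, or $Q$ is endless.*

**Proof.** Assume Clause 1. By Theorem 3.3, $C^a_Q$ contains some $W\in\mathcal P$. Then $W\in EX^a_Q$, so $W$ is itself complete. This gives Clause 2. Clause 2 implies Clause 3 by Theorem 5.1. Clause 3 implies Clause 1 by Theorems 4.1–4.3. □

## 6. Conclusions

When reductions may change their minds freely, the description of complete classes in [8] extends to all anomaly bounds and all r.e. counters. The counter prescribes a pattern of accumulation points, and the anomaly bound prescribes the distances between the functions.

When reductions must respect a finite or ordinal bound, they have to translate each program in a single attempt. For $a=*$ this costs nothing. For $a=0$ it forces a continuous inverse on r.e. classes, which explains why density must be strengthened. For a positive finite $a$ and a positive mind change bound, an error made before a mind change still counts afterwards. As a result, no complete class can be learned with fewer than $a$ anomalies. The conclusions of [8] leave open the possibility that other approaches to the complexity of learning might require algorithmically complex hardest classes. Theorem 5.1 shows that this already happens for their own reducibility, at the type $EX^1_1$.

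For the types covered by Theorem 5.1, we have exhibited a complete class and ruled out every characterization by r.e. subclasses. We have not obtained a structural characterization of another kind, and we leave this question open.
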